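# APPROXIMATION SCHEMES AND DENSITY THRESHOLDS FOR THE GRAPH BISECTIONING PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saab and Rao showed that, in a graph of density $\gamma>1/2$, a bisection that no exchange of two vertices can improve costs at most $\gamma/(2\gamma-1)$ times the optimum. In this paper we obtain ratios arbitrarily close to 1 at lower densities, for graphs with non-negative edge weights and with exactly equal parts. We first give a deterministic approximation scheme whose running time is governed by the large eigenvalues of the normalized connection matrix. A randomized polynomial-time algorithm is then derived. For $n$-vertex graphs of density at least $1/2-\kappa/n$, where $\kappa\ge1$, these give ratio $1+\epsilon$ in time $2^{O(\kappa/\epsilon^2)}$ times a polynomial, and ratio $O(\log(1+\kappa))$ in randomized polynomial time. The same bounds hold if every degree is at least $n/\kappa$ times the largest edge weight. Both classes therefore have a polynomial-time approximation scheme when $\kappa=O(\log n)$. Finally, we show that this range of $\kappa$ is best possible unless graph bisectioning has a subexponential-time approximation scheme on all unit-weight graphs.

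## 1. Preliminaries

Throughout, $G(V,E)$ is an undirected graph on $V=\{1,\dots,n\}$ without self-loops. Its edge weights are non-negative rationals, not all zero, and they form the *connection matrix* $C=(c_{ij})$. We write $d_i=\sum_j c_{ij}$ for the *degree* of vertex $i$, $W=\frac12\sum_i d_i$ for the total weight, and $M=\max c_{ij}$.

**Cost of a partition :** We identify a partition $(V_1,V_2)$ of $V$ with the 0–1 indicator vector $x$ of $V_1$, and call $\sum_i x_i$ its *size*. Its *cost* is the value at $x$ of the quadratic form

$$q(x)=\sum_{i<j}c_{ij}(x_i-x_j)^2 . \tag{1.1}$$

Let $y_s^*$ be the least cost of a partition of size $s$.

**The Graph Bisectioning Problem (GB) :** Here $n$ is even, and we seek a *bisection* (a partition of size $n/2$) of cost $y^*=y^*_{n/2}$. An algorithm has *ratio* $\alpha$ if its output has exactly the prescribed size and costs at most $\alpha$ times the optimum. A *polynomial-time approximation scheme* (PTAS) achieves ratio $1+\epsilon$ in polynomial time for each fixed $\epsilon>0$.

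**Measures of density :** The *density* $\gamma$, the *deficit* $\kappa$, and the *relative minimum degree* $\delta$ of $G$ are

$$\gamma=\frac{2W}{n(n-1)M},\qquad \kappa=\max\Big\{1,\;n\Big(\frac12-\gamma\Big)\Big\},\qquad \delta=\frac{\min_i d_i}{nM}. \tag{1.2}$$

**Earlier work :** Saab and Rao [1, Theorem 5.1] proved that if $\gamma\ge(1+\epsilon)/(1+2\epsilon)$, then every bisection that cannot be improved by exchanging two vertices costs at most $(1+\epsilon)y^*$. This ratio, $\gamma/(2\gamma-1)$, is unbounded as $\gamma$ falls to $1/2$. For fixed $\gamma>1/2$ one has $y^*=\Omega(n^2M)$, so the later additive approximations of Arora, Karger and Karpinski [2] and of Frieze and Kannan [3] yield a PTAS. That argument fails near density $1/2$, where $y^*$ can be tiny.

For unit weights and fixed $\delta>0$, a PTAS is given in [2]. Deguchi, Kawarabayashi and Mori [4], building on [2,3], recently treated fixed $\delta$ with a relative tolerance $\zeta>0$ in the size of the parts. Apart from polynomial terms, their deterministic scheme takes time $2^{\tilde O(1/(\zeta^{16}\epsilon^{32}))}$, and their randomized one takes time $2^{\tilde O(1/(\zeta^{2}\epsilon^{4}))}$. They also allow vertex weights, which we do not consider.

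Guruswami and Sinop [5] obtained cost $(1+O(\epsilon))y^*$ in time $n^{O(r/\epsilon^2)}$ when the normalized connection matrix has $r$ eigenvalues above $\epsilon$. They later reduced the time to $2^{O(r)}n^{O(1)}$ for fixed $\epsilon$ [6]. Their parts have $n/2\pm O_\epsilon(\sqrt n)$ vertices, and moving the surplus vertices can cost far more than $y^*$. The scheme of Oveis Gharan and Trevisan [7] has additive errors in both cost and balance. For exact bisections of arbitrary graphs, the best published ratio in terms of $n$ is the $O(\log n)$ of Räcke [8].

**Results :** Theorems 5.1 and 5.2 give the following bounds for exact bisections.

| Parameter | Deterministic time for ratio $1+\epsilon$ | Ratio in randomized polynomial time |
|---|---|---|
| deficit $\kappa$ | $2^{O(\kappa/\epsilon^2)}\,\mathrm{poly}$ | $O(\log(1+\kappa))$ |
| relative minimum degree $\delta>0$ | $2^{O(1/(\delta\epsilon^2))}\,\mathrm{poly}$ | $O(\log(1+1/\delta))$ |

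The first row is our main result, and it strengthens the guarantee of [1] by means of different algorithms. The second row lowers the power of $1/\epsilon$ in the exponent of [4] to 2, from 32 deterministically and from 4 with randomness, and it needs no tolerance. The last column is $o(\log n)$ whenever $\kappa$ or $1/\delta$ is $n^{o(1)}$.

**Notation and Conventions :** We take $0<\epsilon\le1$ to be a rational given in the input. The symbol "poly" denotes a fixed polynomial in the input length, and all implied constants are absolute. We write $a_+=\max\{a,0\}$.

Sections 2–4 treat any prescribed size $s$, under three assumptions that lose no generality.

1. All degrees are positive. Otherwise, set the isolated vertices aside, solve the remaining graph for every size, and take the best solution that can be completed to size $s$.
2. The weights are integers, by scaling.
3. $y_s^*\ge1$. A partition of cost zero, if one exists, is found by solving a subset-sum problem on the sizes of the components.

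Let $D=\mathrm{diag}(d_1,\dots,d_n)$. The *normalized connection matrix* $A=D^{-1/2}CD^{-1/2}$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$ and orthonormal eigenvectors $u_1,\dots,u_n$. For $x\in\mathbf R^n$ put $\xi_k(x)=u_k^TD^{1/2}x$ and $\|x\|^2=\sum_i d_ix_i^2$. Then

$$\|x\|^2=\sum_k\xi_k(x)^2,\qquad q(x)=\sum_k(1-\lambda_k)\,\xi_k(x)^2 . \tag{1.3}$$

We also define

$$\rho=\rho(G)=\sum_k\lambda_k^2=\sum_{i,j}\frac{c_{ij}^2}{d_id_j}, \tag{1.4}$$

so that $1\le\rho\le n$. We describe our computations in real arithmetic, and discuss precision at the end of Section 3.

In Section 2 we construct a short list that roughly locates every partition of low cost. In Section 3 this list is turned into an approximation scheme. Section 4 gives the polynomial-time algorithm. In Section 5 both algorithms are applied to dense graphs, and Section 6 shows how far the density conditions can be relaxed.

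## 2. Short Lists of Partitions

Let $r\ge1$ be the number of eigenvalues of $A$ greater than $1/2$, and put $\mathrm{res}(x)=\sum_{k>r}\xi_k(x)^2$. By (1.3),

$$\mathrm{res}(x)\le2q(x). \tag{2.1}$$

Thus partitions of low cost lie near a subspace of dimension $r$. Searching such a subspace is a familiar idea [9,10]. We need the search to be accurate relative to the cost, which may be much smaller than $W$. We begin with a standard kind of covering estimate.

**Lemma 2.1 :** Let $a_1,\dots,a_n\ge0$ and $R,h>0$, and put $B=(R/h)\sum_k a_k$. In time $2^{O(B)}\mathrm{poly}$ one can list at most $2^{6B}$ vectors $g\in\mathbf R^n$ with the following property. For each $\xi$ with $\sum_k\xi_k^2\le R$, some listed $g$ satisfies $\sum_k a_k(\xi_k-g_k)^2\le h$.

**Proof :** By scaling, assume $R=h=1$. Let $J=\{k:a_k>1/2\}$ and $m=|J|\le2B$. For $k\notin J$ take $g_k=0$. These indices contribute at most $1/2$ to the error.

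For $k\in J$, round $\xi_k$ toward zero to $g_k=n_k/\sqrt{2ma_k}$, with $n_k$ an integer. These indices also contribute at most $1/2$. By the Cauchy–Schwarz inequality, $\sum_{k\in J}|n_k|\le\sqrt{2mB}\le2B$. We list all integer vectors obeying this bound. Their number is at most $2^m\binom{m+\lfloor2B\rfloor}{m}\le2^{6B}$. □

The next lemma says that few well-separated 0–1 vectors can lie near the subspace. The selection of the set $T$ in its proof is the volume sampling argument of [11,12], included for completeness.

**Lemma 2.2 :** Let $R>0$, and let $F$ be a set of 0–1 vectors with $\mathrm{res}(x)\le R$ for all $x\in F$. If $\|x-x'\|^2>8R$ for all distinct $x,x'\in F$, then $|F|<4^r$.

**Proof :** Assume $F$ is non-empty, and let $X$ be uniformly distributed on $F$. Let $\Gamma$ be the covariance matrix of $D^{1/2}X$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge0$. By Ky Fan's principle,

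$$\sum_{k>r}\sigma_k\le\sum_{k>r}u_k^T\Gamma u_k\le\mathbf E\,\mathrm{res}(X)\le R. \tag{2.2}$$

For $T\subseteq V$, let $X_T$ be the restriction of $X$ to $T$. Let $\mathrm{err}(T)$ be the minimum of $\mathbf E\|X-\varphi(X_T)\|^2$ over affine maps $\varphi$. Put $m=2r-1$. We claim that $\mathrm{err}(T)\le2R$ for some $T$ with $|T|\le m$.

If $\Gamma$ has rank at most $m$, choose $T$ so that the principal submatrix $\Gamma_T$ is nonsingular and of largest possible order. Then $\mathrm{err}(T)=0$.

Otherwise, let $e_j$ be the $j$-th elementary symmetric function of the $\sigma_k$. It equals the sum of the principal minors of $\Gamma$ of order $j$, and $e_m>0$. The Schur complement formula gives

$$\det\Gamma_T\cdot\mathrm{err}(T)=\sum_{i\notin T}\det\Gamma_{T\cup\{i\}},$$

where both sides vanish if $\Gamma_T$ is singular. Hence the average of $\mathrm{err}(T)$ over sets of cardinality $m$, weighted by $\det\Gamma_T$, is $2r\,e_{m+1}/e_m$. Every set of $m+1=2r$ indices contains at least $r$ indices greater than $r$. Therefore $r\,e_{m+1}\le e_m\sum_{k>r}\sigma_k$, and the claim follows from (2.2).

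Now draw $X'$ uniformly from the members of $F$ that agree with $X$ on $T$. The conditional mean is at least as good a predictor as any affine map, so

$$\mathbf E\|X-X'\|^2=2\,\mathbf E\big\|X-\mathbf E[X\mid X_T]\big\|^2\le4R. \tag{2.3}$$

There are at most $2^m$ values of $X_T$, so $\Pr[X=X']\le2^m/|F|$. If $|F|\ge4^r=2^{m+1}$, then $X\ne X'$ with probability at least $1/2$. The left side of (2.3) would then exceed $4R$, a contradiction. □

Let $t_0$ be the least power of 2 with $t_0\ge2W$. We call $1,2,4,\dots,t_0$ the *scales*. There are polynomially many of them.

**Theorem 2.1 :** In deterministic time $2^{O(r)}\mathrm{poly}$ one can compute, for each scale $t$, a list $L_t$ of fewer than $4^r$ 0–1 vectors with the following property. For every 0–1 vector $x$ with $q(x)\le t$, some $b\in L_t$ satisfies $\|x-b\|^2\le40t$.

**Proof :** We may take $L_{t_0}=\{0\}$, since $\|x\|^2\le2W$. Given $L_{2t}$, we construct $L_t$ in three steps.

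(1) Apply Lemma 2.1 with $a_k=1$ for $k\le r$, $a_k=0$ for $k>r$, $R=80t$, and $h=t/2$. For each listed $g$ and each $b\in L_{2t}$, define $w$ by $\xi_k(w)=\xi_k(b)+g_k$ for $k\le r$, and $\xi_k(w)=0$ for $k>r$.

(2) Round each coordinate of each $w$ to the nearer of 0 and 1. Keep the resulting vector $z$ if $\mathrm{res}(z)\le3t$.

(3) Among the vectors kept, greedily select a maximal family $L_t$ whose pairwise squared distances exceed $28t$.

Lemma 2.2 with $R=3t$ gives $|L_t|<4^r$. Consequently each scale takes time $2^{O(r)}\mathrm{poly}$.

Let $x$ be a 0–1 vector with $q(x)\le t$. Some $b\in L_{2t}$ has $\|x-b\|^2\le80t$. By Lemma 2.1 and (2.1), one of the vectors $w$ satisfies

$$\|x-w\|^2\le t/2+\mathrm{res}(x)\le5t/2 .$$

Its rounding $z$ is at least as close to $w$ as $x$ is. Thus $\mathrm{res}(z)\le\|z-w\|^2\le5t/2$, so $z$ is kept, and $\|x-z\|^2\le10t$. By maximality, some $b'\in L_t$ has $\|z-b'\|^2\le28t$. On 0–1 vectors the squared distance is a weighted Hamming distance, so it obeys the triangle inequality. Hence $\|x-b'\|^2\le38t$. □

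Step (3) is what keeps the lists short. Without it, their length would be multiplied by $2^{O(r)}$ at every scale.

## 3. An Approximation Scheme

In this section we put

$$\eta=\frac{\epsilon}{10},\qquad a_k=(\lambda_k-\eta)_+,\qquad K=\frac1\eta\sum_k a_k . \tag{3.1}$$

Each eigenvalue above $1/2$ contributes more than 1 to $K$, so $r\le K$. Define

$$p(x)=\sum_k a_k\,\xi_k(x)^2,\qquad v(x)=\sum_i d_i\,x_i(1-x_i).$$

The function $v$ is non-negative on $[0,1]^n$ and vanishes on 0–1 vectors.

Adding such a function to change the curvature of a 0–1 program goes back to Hammer and Rubin [13]. Searching a grid over the remaining non-convex directions appears in the work of Vavasis [14]. We add $v$ with two coefficients that are both close to 1. The first makes the problem convex, and the second permits rounding without loss.

**Lemma 3.1 :** For every $w\in\mathbf R^n$, the function

$$f_w(x)=q(x)+(1-\eta)\,v(x)+p(x-w) \tag{3.2}$$

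is convex.

**Proof :** By (1.3), its quadratic part is

$$\sum_k\big[(1-\lambda_k)-(1-\eta)+a_k\big]\xi_k(x)^2=\sum_k(\eta-\lambda_k)_+\,\xi_k(x)^2\ge0. \qquad\square$$

**Definition 3.1 :** An edge $\{i,j\}$ is *heavy* if $c_{ij}>\eta(d_i+d_j)$. We fix a maximal matching of heavy edges, and let $H$ be the set of its ends.

By maximality, every heavy edge has an end in $H$.

**Lemma 3.2 :** $|H|\le2K$.

**Proof :** Suppose the matching has $m$ edges. To each of its edges $\{i,j\}$ assign the vector $(\mathbf e_i+\mathbf e_j)/\sqrt2$, where $\mathbf e_i$ is the $i$-th unit vector. These $m$ vectors are orthonormal. The quadratic form of $A$ takes on such a vector the value

$$\frac{c_{ij}}{\sqrt{d_id_j}}\ge\frac{2c_{ij}}{d_i+d_j}>2\eta .$$

By Ky Fan's principle, $\lambda_1+\dots+\lambda_m\ge2\eta m$. Hence $\eta K\ge\sum_{k\le m}(\lambda_k-\eta)\ge\eta m$. □

The next lemma uses pipage rounding [15]. A concavity condition of the same type occurs in the continuous formulation of GB by Hager and Krylyuk [16].

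**Lemma 3.3 :** Let $x\in[0,1]^n$ be rational, with $\sum_i x_i=s$ and $x_i\in\{0,1\}$ for all $i\in H$. In polynomial time one can find a 0–1 vector $z$ of size $s$ such that

$$q(z)\le q(x)+(1+2\eta)\,v(x). \tag{3.3}$$

**Proof :** Let $\Phi=q+(1+2\eta)v$. Since $s$ is an integer, a vector with one fractional coordinate has at least two, say $x_i$ and $x_j$. Neither $i$ nor $j$ lies in $H$, so $\{i,j\}$ is not a heavy edge. The coefficient of $\theta^2$ in $\Phi(x+\theta(\mathbf e_i-\mathbf e_j))$ is

$$(d_i+d_j+2c_{ij})-(1+2\eta)(d_i+d_j)=2\big(c_{ij}-\eta(d_i+d_j)\big)\le0 .$$

Thus $\Phi$ is concave on the segment in which this line meets $[0,1]^n$, and one end of the segment has value at most $\Phi(x)$.

Moving to that end preserves the sum of the coordinates and their common denominator. It also makes at least one more coordinate integral. After at most $n$ moves we reach a 0–1 vector $z$ with $q(z)=\Phi(z)\le\Phi(x)$. □

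**Theorem 3.1 :** Given $G$, $s$ and $\epsilon$, a partition of size exactly $s$ and cost at most $(1+\epsilon)y_s^*$ can be found in deterministic time $2^{O(K)}\mathrm{poly}$. Moreover,

$$K\le\min\Big\{\frac{25\rho}{\epsilon^2},\ \frac{10\,r_\epsilon}{\epsilon}\Big\}, \tag{3.4}$$

where $r_\epsilon$ is the number of eigenvalues of $A$ greater than $\epsilon/10$.

**Proof :** Compute the lists of Theorem 2.1. For each scale $t$, apply Lemma 2.1 with the numbers $a_k$ of (3.1), $R=40t$, and $h=\eta t$. Here $B=40K$.

For each $b\in L_t$, each listed $g$, and each assignment of values 0 or 1 to the vertices of $H$, do the following.

(1) Define $w$ by $\xi_k(w)=\xi_k(b)+g_k$ for all $k$.

(2) Minimize $f_w(x)$ over all $x\in[0,1]^n$ that agree with the assignment and satisfy $\sum_i x_i=s$. Skip the case if there is no such $x$.

(3) Round the minimizer by Lemma 3.3.

Output the cheapest partition found. Step (2) is a convex quadratic program by Lemma 3.1, so it is solvable in polynomial time [17]. At each scale there are at most $4^r\cdot2^{240K}\cdot4^K$ cases. This proves the time bound.

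Let $x^*$ be an optimal partition of size $s$, and take the scale with $y_s^*\le t<2y_s^*$. Some $b\in L_t$ has $\|x^*-b\|^2\le40t$. By Lemma 2.1, some $g$ then gives $p(x^*-w)\le\eta t$.

Consider this $w$, together with the assignment that agrees with $x^*$ on $H$. Since $x^*$ is feasible in step (2), the minimizer $x$ satisfies

$$f_w(x)\le f_w(x^*)=y_s^*+p(x^*-w)\le(1+2\eta)\,y_s^* .$$

As $q$ and $p$ are non-negative, we also have $f_w(x)\ge(1-\eta)(q(x)+v(x))$. By (3.3), the rounded vector $z$ therefore satisfies

$$q(z)\le\frac{1+2\eta}{1-\eta}\,f_w(x)\le\frac{(1+2\eta)^2}{1-\eta}\,y_s^*\le(1+6\eta)\,y_s^*, \tag{3.5}$$

where the last step uses $\eta\le1/10$. This is below $(1+\epsilon)y_s^*$.

Finally, the inequality $(\lambda-\eta)_+\le\lambda^2/(4\eta)$ gives the first bound in (3.4), and $\lambda_k\le1$ gives the second. □

Thus, in the case of [5,6] where the ratio is close to 1, the imbalance can be removed and the algorithm can be made deterministic.

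**Precision :** For any polynomial $\ell$, one can compute to $\ell$ bits the spectral decomposition of a symmetric matrix within $2^{-\ell}$ of $A$. We use it in place of the exact decomposition, and compute square roots to the same precision. All vectors handled have norm at most $2^{\mathrm{poly}}$. Hence, for a large enough polynomial $\ell$, the identities (1.3) and all computed values are correct to within $\eta/100$ on these vectors, and $K$ changes by less than 1.

Since $t\ge1$ and $y_s^*\ge1$, these errors are absorbed by the margins we have left. In Theorem 2.1 the margins are $5t/2<3t$, $24t<28t$ and $38t<40t$. In (3.5) the margin is $6\eta<10\eta$. Before rounding the coefficients of $f_w$ to rationals, we lower the factor $1-\eta$ by a negligible amount, which preserves convexity. Definition 3.1 and Lemma 3.3 involve only rational data.

## 4. A Polynomial-Time Algorithm

Theorem 3.1 takes polynomial time when $\epsilon$ is fixed and $\rho=O(\log n)$. For larger $\rho$, we attach every vertex to one of a small number of centers, and apply Räcke's method to the centers alone. The first lemma supplies the distributions from which the centers are drawn.

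Let $P_{ij}=c_{ij}/d_i$ and $\rho_j=\sum_iP_{ji}P_{ij}$. Then $\rho_j>0$ and $\sum_j\rho_j=\rho$.

**Lemma 4.1 :** In polynomial time one can compute a stochastic matrix $(\mu_{ij})$ such that $\mu_{ij}\le8\rho_j$ for all $i,j$, and such that every 0–1 vector $x$ satisfies

$$\sum_{i,j}d_i\,\mu_{ij}\,|x_i-x_j|\le8q(x). \tag{4.1}$$

**Proof :** Call the ordered pair $(i,j)$ *steep* if $P_{ij}>4\rho_j$. For each $j$,

$$\sum_{i:\,(i,j)\text{ steep}}c_{ij}\le d_j\sum_iP_{ji}\frac{P_{ij}}{4\rho_j}=\frac{d_j}4 . \tag{4.2}$$

Call $i$ *passing* if the steep pairs carry more than half of row $i$ of $P$, and *final* otherwise. Obtain a stochastic matrix $Q$ from $P$ by conditioning each passing row on its steep pairs, and each final row on its other pairs. Then $Q_{ij}\le2P_{ij}$ always, and $Q_{ij}\le8\rho_j$ when $i$ is final.

Let $Q_0$ be $Q$ with its final rows replaced by zeros, and let $d$ be the row vector of degrees. By (4.2), $dQ_0\le d/2$ in every coordinate. Hence

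$$\sum_{m\ge0}dQ_0^m\le2d. \tag{4.3}$$

Start a random walk at $i$, move according to $Q$, and stop just after the first move out of a final vertex. The expected number of moves made from $j$ is $\sum_m(Q_0^m)_{ij}$. This is finite by (4.3), so the walk stops with probability 1.

Let $\mu_{ij}$ be the probability that it stops at $j$, so that $\mu=(I-Q_0)^{-1}(Q-Q_0)$. Every row of $\mu$ is a convex combination of final rows of $Q$. This gives $\mu_{ij}\le8\rho_j$.

If the two ends of the walk are separated by $x$, then some move crosses the partition. By (4.3), the left side of (4.1) is therefore at most

$$\sum_{j,l}2d_j\,Q_{jl}\,|x_j-x_l|\le4\sum_{j,l}c_{jl}\,|x_j-x_l|=8q(x). \qquad\square$$

We now draw from all rows of $\mu$ at once by correlated sampling, in the manner of [18].

**Lemma 4.2 :** Let $N=\lceil8\rho\ln(8n)\rceil$. In polynomial time one can draw a map $\pi:V\to V$ with the following property. For each fixed 0–1 vector $x$, with probability at least $5/8$,

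$$|\pi(V)|\le N\qquad\text{and}\qquad\sum_i d_i\,|x_i-x_{\pi(i)}|\le32\,q(x). \tag{4.4}$$

**Proof :** Draw $N$ vertices independently, taking $j$ with probability $\rho_j/\rho$. Each vertex $i$ scans this sequence and accepts an entry $j$ with probability $\mu_{ij}/(8\rho_j)$. Let $\pi(i)$ be the first entry it accepts. If it accepts none, draw $\pi(i)$ afresh from row $i$ of $\mu$.

A single trial ends with $i$ accepting $j$ with probability $\mu_{ij}/(8\rho)$. Hence $\pi(i)$ is distributed as row $i$ of $\mu$. The probability that some vertex accepts nothing is at most $n(1-1/(8\rho))^N\le1/8$. By (4.1) and Markov's inequality, the second part of (4.4) fails with probability at most $1/4$. □

Suppose the vertex set of an edge-weighted tree $T$ contains $Z$. For $z\in\{0,1\}^Z$, let $q_T(z)$ be the least cost of a partition of $T$ that extends $z$. We use the following result of Räcke [8]; see also [19].

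**Lemma 4.3 (Räcke) :** Let $q'$ be the cost function of a graph with non-negative weights on a vertex set $Z$. In polynomial time one can compute a probability distribution on polynomially many such trees for which every $z\in\{0,1\}^Z$ satisfies

$$q'(z)\le q_T(z)\ \text{ for every tree } T,\qquad \mathbf E\,q_T(z)\le O(\log(1+|Z|))\,q'(z).$$

**Theorem 4.1 :** There is a randomized polynomial-time algorithm that returns a partition of size exactly $s$. With probability at least $1/2$, its cost is $O(\log(1+\rho))\,y_s^*$.

**Proof :** If $\rho\le\ln n$, apply Theorem 3.1 with $\epsilon=1$. Otherwise $N=O(\rho^2)$ in Lemma 4.2.

Draw $\pi$, and let $Z$ be a separate copy of $\pi(V)$. Form a graph on $Z$ by replacing each edge $\{i,j\}$ of $G$ with an edge $\{\pi(i),\pi(j)\}$ of the same weight, and discarding loops. Let $q'$ be its cost function. For $x\in\{0,1\}^V$ and $z\in\{0,1\}^Z$, put

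$$S(x,z)=\sum_i d_i\,|x_i-z_{\pi(i)}| .$$

The triangle inequality, applied to each edge, gives

$$|q(x)-q'(z)|\le S(x,z). \tag{4.5}$$

Apply Lemma 4.3 to $q'$. In each tree $T$, attach every $i\in V$ as a new leaf to $\pi(i)$, by an edge of weight $d_i$. Then minimize $q_T(z)+S(x,z)$ over all $z$ and all $x$ of size $s$. This is a dynamic program on a tree: for each subtree, record the side of its root and the number of its new leaves that have value 1. Return the cheapest $x$ obtained from any tree. By (4.5) and Lemma 4.3, its cost is at most the minimum found for each tree.

Let $x^*$ be optimal, and let $z^*$ be its restriction to $\pi(V)$. Suppose (4.4) holds for $x^*$. Then $S(x^*,z^*)\le32y_s^*$, and $q'(z^*)\le33y_s^*$ by (4.5). Some tree therefore has

$$q_T(z^*)+S(x^*,z^*)=O(\log(1+N))\,y_s^*=O(\log(1+\rho))\,y_s^* .$$

The margin between $5/8$ and $1/2$ allows the random choices to be simulated with fair coins. □

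Since $\rho\le n$, this ratio is never of larger order than Räcke's.

## 5. Approximation Algorithms for Dense Graphs

It remains to bound $\rho$ in terms of density. This is immediate when all degrees are large.

**Theorem 5.1 :** Let $G$ have relative minimum degree $\delta>0$. For any prescribed size $s$, ratio $1+\epsilon$ is achieved in deterministic time $2^{O(1/(\delta\epsilon^2))}\mathrm{poly}$. Ratio $O(\log(1+1/\delta))$ is achieved in randomized polynomial time, with probability at least $1/2$.

**Proof :** Every $P_{ji}$ is at most $1/(\delta n)$, and the rows of $P$ sum to 1. Hence $\rho=\sum_{i,j}P_{ij}P_{ji}\le1/\delta$. Apply Theorems 3.1 and 4.1. □

For unit weights and minimum degree $d$, the first time bound is $2^{O(n/(d\epsilon^2))}\mathrm{poly}$. By trying every $s$, we obtain the same guarantees for minimizing $q(x)/(s(n-s))$ or $q(x)/\min\{s,n-s\}$ over all non-trivial partitions. These are the uniform sparsest cut and edge expansion problems, for which the exponent in the deterministic scheme of [4] is $\tilde O(1/\epsilon^{48})$ at fixed $\delta$.

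A graph of small deficit may have many vertices of small degree, and its value of $\rho$ may be large. Saab and Rao observed that adding a constant to every entry of $C$ shifts all bisection costs equally. We show that a shift comparable to $y^*$ makes $\rho$ small.

Normalize $M=1$. For $t>0$, let $G_t$ be obtained from $G$ by adding $4t/n^2$ to $c_{ij}$ for every $i\ne j$. Each bisection costs exactly $t$ more in $G_t$ than in $G$.

**Lemma 5.1 :** If $n\ge8$, $y^*>0$, and $y^*/2<t\le y^*$, then $\rho(G_t)\le48+4\kappa$.

**Proof :** By (1.2), $W\ge n(n-1)/4-\kappa(n-1)/2$. Sum $1-c_{ij}$ over the unordered pairs that lie within a part of an optimal bisection. The sum is

$$\frac{n(n-2)}4-(W-y^*)\le y^*+\frac{\kappa n}2 . \tag{5.1}$$

Call a vertex *low* if its degree in $G$ is less than $n/8$, and let $\ell$ be the number of low vertices. The pairs containing a given low vertex contribute at least $n/2-1-n/8\ge n/4$ to (5.1). Each pair contains two vertices, so

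$$\ell\le\frac{8y^*}n+4\kappa . \tag{5.2}$$

Since $t\le y^*\le n^2/4$, all weights of $G_t$ are at most 2. All degrees of $G_t$ are at least $4t(n-1)/n^2\ge y^*/n$.

Let $P$ now denote the matrix of Section 4 for $G_t$, and split the sum $\rho(G_t)=\sum_{i,j}P_{ij}P_{ji}$. If $j$ is not low, then $P_{ji}\le16/n$, so these terms total at most 16. By symmetry, the terms in which $i$ is not low also total at most 16.

In the remaining terms both $i$ and $j$ are low, and $P_{ji}\le\min\{1,2n/y^*\}$. By (5.2), these terms total at most

$$\ell\cdot\min\{1,\,2n/y^*\}\le16+4\kappa. \qquad\square$$

**Theorem 5.2 :** Let $G$ be a graph with non-negative edge weights on an even number $n$ of vertices. Suppose its density satisfies $\gamma\ge\frac12-\frac\kappa n$, where $\kappa\ge1$.

(1) A bisection of cost at most $(1+\epsilon)y^*$ can be found in deterministic time $2^{O(\kappa/\epsilon^2)}\mathrm{poly}$.

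(2) A bisection of cost $O(\log(1+\kappa))\,y^*$ can be found in randomized polynomial time, with probability at least $1/2$.

**Proof :** It suffices to take $\kappa$ equal to the deficit. The cases $n<8$ and $y^*=0$ are solved exactly.

Otherwise normalize $M=1$, and let $c$ be the least positive weight, so that $c\le y^*\le n^2/4$. Let $t$ run through the polynomially many values $c,2c,4c,\dots$ not exceeding $n^2/4$. One of them lies in $(y^*/2,y^*]$.

For each $t$, compute $\rho(G_t)$ from (1.4), and discard $t$ if $\rho(G_t)>48+4\kappa$. On each remaining $G_t$, run the algorithm of Theorem 3.1 with accuracy $\epsilon/2$ for part (1), or that of Theorem 4.1 for part (2). Return the bisection that is cheapest in $G$. The time bounds follow.

By Lemma 5.1, the value $t\in(y^*/2,y^*]$ is not discarded. If the algorithm achieves ratio $\alpha$ on this $G_t$, its bisection $x$ satisfies $q(x)+t\le\alpha(y^*+t)$. Therefore

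$$q(x)\le y^*+(\alpha-1)(y^*+t)\le(2\alpha-1)\,y^* .$$

Taking $\alpha=1+\epsilon/2$ proves (1), and taking $\alpha=O(\log(1+\kappa))$ proves (2). □

**Corollary 5.1 :** For every constant $a>0$, GB has a deterministic PTAS on graphs with $\gamma\ge\frac12-\frac{a\log n}n$, and on graphs with $\delta\ge\frac1{a\log n}$.

To illustrate, the ratio guaranteed in [1] is $1.125$ at density $0.9$ and $25.5$ at density $0.51$, and there is no guarantee at density $0.5$. Theorem 5.2 gives ratio $1+\epsilon$ in all three cases, within the single time bound $2^{O(1/\epsilon^2)}\mathrm{poly}$.

## 6. Lower Bounds

We now show that the ranges in Corollary 5.1 cannot be widened without a faster approximation scheme for arbitrary graphs. Padding an instance with cliques is a standard device [2,4]. What matters here is the resulting value of $\kappa$ or $\delta$. All graphs in this section have unit weights.

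**Lemma 6.1 :** Let $G_0$ have an even number $N\ge2$ of vertices, and let $m\ge N^2$. Form $G_1$ by adding to $G_0$ two disjoint cliques of $m$ vertices each. Form $G_2$ by extending each vertex of $G_0$ to its own clique of $m$ vertices. Then $G_1$ has deficit at most $N+1$, and $G_2$ has $\delta\ge1/(2N)$. Both have the same optimal bisection cost as $G_0$. Any bisection of either can be converted in polynomial time to a bisection of $G_0$ of no greater cost.

**Proof :** The graph $G_1$ has $n=2m+N$ vertices, and

$$\gamma\ge\frac{2m(m-1)}{n^2}=\frac{(n-N)(n-N-2)}{2n^2}\ge\frac12-\frac{N+1}n .$$

The graph $G_2$ has $Nm$ vertices, each of degree at least $m-1\ge m/2$.

A bisection that splits one of the new cliques costs at least $m-1\ge N^2/4$. Any bisection of $G_0$ is at least as cheap.

A bisection that splits no new clique restricts to a bisection of $G_0$ of the same cost. For $G_2$ this holds because the cliques have equal cardinality. For $G_1$ it holds because $2m>n/2$ forces the two cliques into different parts. Conversely, every bisection of $G_0$ extends to $G_1$ and to $G_2$ at no extra cost. □

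**Theorem 6.1 :** Let $k(n)$ be a non-decreasing integer function, computable in time polynomial in $n$, with $k(n)/\log n\to\infty$. Suppose GB has a PTAS on graphs with $\gamma\ge\frac12-\frac{k(n)}n$, or on graphs with $\delta\ge1/k(n)$. Then, for every fixed $\epsilon>0$, ratio $1+\epsilon$ can be achieved on all $N$-vertex unit-weight graphs in time $2^{o(N)}$. If $k(n)\ge n^a$ for some constant $a>0$, it can be achieved in polynomial time.

**Proof :** Choose the least $m\ge N^2$ with $k(m)\ge2N$. Both graphs of Lemma 6.1 have at least $m$ vertices, so they belong to the respective classes.

Either $m=N^2$ or $k(m-1)<2N$. In both cases $\log m=o(N)$. If $k(n)\ge n^a$, then $m$ is polynomial in $N$. Run the assumed scheme on $G_1$ or $G_2$, and convert its output by Lemma 6.1. □

The first conclusion of Theorem 6.1 would refute the hypothesis of Bliznets et al. [20, Hypothesis 1.2]. That hypothesis asserts that some constant-gap version of GB on regular graphs of constant degree has no $2^{o(N)}$-time algorithm. Under it, both ranges in Corollary 5.1 are best possible.

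The second conclusion contradicts the theorem of Khot [21] that GB has no PTAS, unless $\mathrm{NP}\subseteq\bigcap_{b>0}\mathrm{BPTIME}(2^{n^b})$.

Taking $m=N^2$ in Lemma 6.1 also shows that a polynomial-time ratio of $o(\log\kappa)$, or of $o(\log(1/\delta))$, would give ratio $o(\log N)$ on all unit-weight graphs.

## 7. Conclusions

We have extended the dense-graph guarantee of Saab and Rao, for non-negative weights, to a deterministic PTAS for all densities down to $1/2-O(\log n/n)$. In Sections 2 and 3 we combined short lists of partitions with a convex relaxation that can be rounded to an exact bisection. In Section 4 we obtained a randomized polynomial-time ratio of $O(\log(1+\rho))$. In Section 5 these results gave bounds in terms of the deficit and of the minimum degree. In Section 6 we showed that the density and degree ranges of the PTAS are best possible, assuming that GB has no subexponential-time approximation scheme. We have not shown that the factor $1/\epsilon^2$ in the exponent is necessary, and we do not know whether a local exchange heuristic can attain the same guarantees.
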